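\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\title{Blinded Measurement of Costly Outcomes in Randomized Trials:\\ The Efficiency Bound at the Null}
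\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blinded laboratory can economize on a costly outcome by sampling participants, pooling specimens, and choosing each assay in the light of earlier results. We determine the smallest asymptotic variance for a treatment difference that any such protocol and any estimator can reach within an expected budget. The result concerns independent participants, simple randomization, and laws near the null of identical arms. It allows any countable menu of assays with known response laws that includes full measurement of one participant. The bound depends on how well individual participants can be reconstructed from the assay results. Under a fourth-moment condition it is attained, without knowledge of the outcome distribution, by an estimator that is exactly unbiased for the complete-data difference and gives valid Wald intervals away from the null as well. We evaluate the bound for error-free pools of unrestricted size. For a conditionally normal outcome, no blinded pooling scheme improves on Neyman sampling of individuals, although two assays suffice without blinding. When there are no auxiliary variables, this property characterizes the normal distribution. For a binary outcome with prevalence $\theta\to0$, a fraction $\beta<1$ of the complete-data precision requires $\{1+o(1)\}\beta\theta\log_2(1/\theta)$ pooled tests per participant, against $O(\theta)$ without blinding. The first-order cost of blinding can therefore be arbitrarily large even when the arms are identical.
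\end{abstract}

\section{Introduction}

When the primary outcome of a trial is an expensive assay or review, the budget may not cover every participant. A common remedy is to measure a probability sample and to predict the remaining outcomes from auxiliary variables. \citet{Gilbert2014} obtained the best sampling probabilities for the augmented inverse probability weighted estimator, and recent methods learn these probabilities as measurements accumulate \citep{Zrnic2024,Kluger2026}. \citet{Wang2026} imposed the constraint that matters in a blinded trial, namely that whoever decides what to measure does not have the randomization code. They compared oracle sampling rules with and without the code. Near the null, and with equal residual variances in the two arms, they found no first-order loss.

That comparison fixes the form of the estimator and lets the design choose only which participants to measure. A laboratory has more freedom. It can combine specimens, retest parts of a pool, or order further readings when the first are ambiguous. Pooling in particular can save far more than unequal sampling \citep{Dorfman1943,Thompson1962,Weinberg1999}. Its use for comparing groups has been studied for particular designs, and pools of similar individuals are known to be more informative than mixed pools \citep{Vansteelandt2000,Delaigle2012}. \citet{Maung2026} consider treatment effects when positive pools are retested. A blinded laboratory cannot form pools within arms. We ask what precision it can reach when the whole measurement process is optimized.

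Efficiency bounds over adaptive designs are available when each observation concerns a single participant \citep{Armstrong2022,Li2026}. An assay of several specimens breaks the product form of the likelihood on which those bounds rest. The closest work that allows joint processing is in information theory, where one party compresses a sample and another estimates its dependence on side information \citep{Zhang1988,Ahlswede1990,Han1998}. \citet{Hadar2019} found the minimax risk for a Gaussian or symmetric binary correlation when a given number of bits may be exchanged. In those problems the model is parametric and the sender may compute any function of the data. Here the model is nonparametric, and the laboratory learns about the data only through the assays it pays for.

Our main result identifies the efficiency bound at the null for an arbitrary countable menu of assays with known response laws, provided that one participant can be fully measured at finite cost. The bound is a functional of a reconstruction problem in which treatment does not appear. We show that it is the smallest variance of exactly unbiased pseudo-outcomes (Theorem~\ref{thm:dual}), that no blinded protocol and estimator can improve on it in the local minimax sense (Theorem~\ref{thm:lower}), and that one procedure attains it at every null law with a finite fourth moment (Theorem~\ref{thm:attain}). The lower bound makes no regularity assumption on the protocol. The upper bound uses a construction that makes any outcome-dependent protocol exactly unbiased without inclusion probabilities.

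The result explains what blinding costs. With the code, a laboratory needs to learn only two totals. Without it, the laboratory must learn about each participant separately. The two tasks agree when participants are measured one at a time, and they can differ by an unbounded factor otherwise. For error-free pools, we show that blinded pooling of a conditionally normal outcome gains nothing (Theorem~\ref{thm:quant}). For a rare binary outcome it gains a great deal, but needs more tests than unblinded pooling by a factor at least logarithmic in the inverse prevalence (Theorem~\ref{thm:binary} and Corollary~\ref{cor:rare}).

Throughout, participants are independent, randomization is simple, and the budget constrains the expected cost. The optimality statements concern laws close to the null of identical arms. Section~\ref{sec:design} sets up the design and Section~\ref{sec:estimation} constructs the estimator. Section~\ref{sec:bound} gives the efficiency bound, and Section~\ref{sec:cost} evaluates it for three kinds of assay. A numerical illustration and a discussion follow in Sections~\ref{sec:numerical} and \ref{sec:discussion}. Appendix~\ref{app:proofs} contains the proofs.

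\section{Trial and measurement design}
\label{sec:design}

Participant $i=1,\ldots,n$ has treatment $A_i\in\{0,1\}$ and data $W_i=(X_i,Z_i)$ in a standard Borel space. The auxiliary variables $X_i$ are free and may be recorded after randomization. The specimen or record $Z_i$ is costly to examine, and the outcome $Y_i$ is a known real function of $W_i$. The pairs $(A_i,W_i)$ are independent and identically distributed, with known $p_a=\Prb(A_i=a)\in(0,1)$. Given $A_i=a$, the law of $W_i$ is $P_a$, and $Y_i$ has mean $\mu_a$. The laws $P_0$ and $P_1$ are unrestricted apart from moment conditions, and the estimand is $\Delta=\mu_1-\mu_0$. Put
\[
h(a)=\frac{a}{p_1}-\frac{1-a}{p_0},\qquad h_i=h(A_i),\qquad \tau=\frac1{p_0p_1},
\]
so that $\E h_i=0$ and $\E h_i^2=h(1)-h(0)=\tau$.

The laboratory has a countable \emph{menu} of assays. Each assay applies to a fixed number of participants and has a positive finite cost. Its result, in a standard Borel space, is drawn afresh from a known law that depends on the data of those participants. The menu includes \emph{full measurement}, which reveals one $W_i$ and costs one unit. Other entries might report the total concentration in a pool, whether a pool contains a positive specimen, or one part of a medical record.

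A \emph{blinded protocol} for $m$ participants starts from $X_1,\ldots,X_m$ and an independent uniform variable $\xi$. At each step it either stops or selects an assay and the participants to whom it is applied. The choice is a measurable function of everything seen so far. Whatever the data, the protocol stops with probability one. Its \emph{record} $T$ consists of the auxiliary variables, $\xi$, the choices, and the results. Treatment assignments are not used. After unblinding, an estimator may be any function of $T$ and the assignments.

Unless stated otherwise, we compute expectations under a null $P_0=P_1=P$ with $0<\Var(Y)<\infty$, and we write $\mu=\E Y$. If $C$ is the total spent by a protocol, its \emph{cost} is $\E(C)/m$. The budget is $\rho>0$. When full measurement is the only assay, $\rho$ is the expected sampling fraction of \citet{Wang2026}.

\section{Treatment effect estimation}
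\label{sec:estimation}

An \emph{unbiased scheme} $\cS$ is a blinded protocol for $m$ participants together with functions $U_1,\ldots,U_m$ of its record such that
\begin{equation}
\E(U_i\mid W_1,\ldots,W_m)=Y_i\qquad\text{for all values of }W_1,\ldots,W_m.
\label{eq:unbiased}
\end{equation}
We call the $U_i$ pseudo-outcomes and write $\var(\cS)=m^{-1}\sum_i\Var(U_i)$. The scheme is \emph{bounded by $B$} if $m\le B$, $C\le B$, and $|U_i|\le B(1+|Y_i|)$. The familiar example has $m=1$ and
\begin{equation}
U=f(X)+\frac{R}{\pi(X)}\{Y-f(X)\},
\label{eq:aipw}
\end{equation}
where $f$ is a prediction and $R$ indicates full measurement with probability $\pi(X)>0$ \citep{Robins1994}.

To use a scheme, we divide the trial into groups of size $m$, run the scheme independently in each group, and compute
\begin{equation}
\widehat\Delta=\widehat\mu_1-\widehat\mu_0,
\qquad
\se^{\,2}=\frac1{n^2}\sum_{\text{groups }g}\Big\{\sum_{i\in g}h_i(U_i-\widehat\mu_{A_i})\Big\}^2,
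\label{eq:estimator}
\end{equation}
where $\widehat\mu_a$ is the mean of the pseudo-outcomes in arm $a$. Given the complete data, $\widehat\Delta$ is unbiased for the difference $\Delta_n$ in the arm means of $Y$. Under the null the assignments are independent of the pseudo-outcomes, so the asymptotic variance of $\sqrt n\,\widehat\Delta$ is $\tau\var(\cS)$, whatever the correlations within a group.

Inverse probability weighting is unavailable when a protocol never reveals some outcomes. The following construction replaces it. A \emph{working rule} is any blinded protocol for $m$ participants with bounded functions $G_1,\ldots,G_m$ of its record. Its second moment and mean response are
\begin{equation}
b=\frac1m\sum_{j=1}^m\E G_j^2,
\qquad
K(w)=\frac1m\sum_{j=1}^m\E(G_j\mid W_j=w).
\label{eq:bK}
\end{equation}
Choose a constant $\mu'$, a fraction $\epsilon\in(0,1)$, and a size $M$ such that $\epsilon M$ is an integer greater than $m$ and $(1-\epsilon)M$ is a multiple of $m$. Put $M$ participants in random order. Fully measure the first $\epsilon M$, who form the validation set $\cV$. Run the working rule on consecutive sets of $m$ of the others, and let $G_{(i)}$ be the statistic it returns for participant $i$.

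For $i\in\cV$, we can compute what the rule would have returned on average. Place $i$ in a uniformly random position, and fill the other $m-1$ positions by sampling without replacement from $\cV\setminus\{i\}$. Let $\widehat K_i$ be the expected value of the statistic for $i$, given the validation data. This requires no further assays, because the response laws are known. Define
\begin{equation}
U_i=\mu'+
\begin{cases}
G_{(i)}/(1-\epsilon), & i\notin\cV,\\[2pt]
(Y_i-\mu'-\widehat K_i)/\epsilon, & i\in\cV.
\end{cases}
\label{eq:validated}
\end{equation}

\begin{proposition}[Unbiasedness by validation]
\label{prop:validate}
For every working rule, \eqref{eq:validated} is an unbiased scheme $\cS$ for $M$ participants. If the rule has cost $c$ and $|G_j|\le G_{\max}$ for all $j$, then $\cost(\cS)=(1-\epsilon)c+\epsilon$ and
\begin{equation}
\var(\cS)\le\frac{b}{1-\epsilon}+\frac{\E\{Y-\mu'-K(W)\}^2}{\epsilon}+\frac{mG_{\max}^2}{\epsilon^2M}.
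\label{eq:valvar}
\end{equation}
\end{proposition}

Correcting a prediction on a validation sample is the idea behind \eqref{eq:aipw} and prediction-powered inference \citep{Angelopoulos2023}. The usual correction uses the realized prediction error, whose variance would be multiplied by $1/\epsilon$. In \eqref{eq:validated} the noise contributed by the other participants is averaged out first. The validation set can therefore be small whenever $\mu'+K(W)$ is close to $Y$, even if each $G_{(i)}$ is a poor prediction.

\section{The efficiency bound}
\label{sec:bound}

\subsection{Variance of the best unbiased scheme}

For $s\in L_2(P)$ write $s_i=s(W_i)$, and define the \emph{reconstruction function}
\begin{equation}
J(s,\rho)=\sup\frac1m\sum_{i=1}^m\E\big\{\E(s_i\mid T)^2\big\},
\label{eq:J}
\end{equation}
where the supremum is over all $m$ and all blinded protocols of cost at most $\rho$. Equivalently, $\E s^2-J(s,\rho)$ is the smallest mean squared error with which the individual values $s_i$ can be predicted within the budget. Let
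\begin{equation}
v(\rho)=\sup_{s\in L_2(P),\ s\ne0}\frac{\Cov\{Y,s(W)\}^2}{J(s,\rho)}.
\label{eq:v}
\end{equation}

The reason for this definition is a short calculation. Take a bounded $s$ with mean zero, and move the arms apart by
\begin{equation}
\frac{dP_a}{dP}=1+\frac{t\,h(a)}{\sqrt n}\,s,
\qquad\text{so that}\qquad
\sqrt n\,\Delta=t\tau\Cov(Y,s).
\label{eq:local}
\end{equation}
The score for $t$ at zero is $n^{-1/2}\sum_ih_i\E(s_i\mid T)$. Under blinding the $h_i$ are independent of $T$, so all cross terms in its variance vanish. The information is therefore at most $\tau J(s,\rho)$. For one fixed observation scheme, a ratio like \eqref{eq:v} is the usual semiparametric bound \citep{Vaart1991}. In \eqref{eq:v}, however, the protocol may be chosen after $s$, whereas a design has to be good in all directions at once. The next result shows that this makes no difference.

\begin{theorem}[Best unbiased scheme]
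\label{thm:dual}
For every menu, every $P$ with $0<\Var(Y)<\infty$, and every $\rho>0$,
\[
v(\rho)=\inf\{\var(\cS):\ \cS\text{ unbiased},\ \cost(\cS)\le\rho\}.
\]
Moreover, there is a list $\cS_1,\cS_2,\ldots$ of bounded unbiased schemes, not depending on $P$ or $\rho$, such that
$v(\rho)=\inf\{\var(\cS_j):\cost(\cS_j)<\rho\}$ for all such $P$ and $\rho$.
\end{theorem}

The best reconstruction is Bayesian and depends on $P$, while \eqref{eq:unbiased} holds for every finite population. Theorem~\ref{thm:dual} says that this strong form of unbiasedness costs nothing to first order.

\subsection{A lower bound for all protocols and estimators}

Under \eqref{eq:local} the pooled law $p_0P_0+p_1P_1$ equals $P$. The cost of a blinded protocol is thus the same for all $t$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $0<\Var(Y)<\infty$ under $P$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
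\item For every $n$ and every blinded protocol of cost at most $\rho$, any estimator that is unbiased for $\Delta$ in the submodels \eqref{eq:local} has $n\Var(\widehat\Delta)\ge\tau v(\rho)$ under the null.
\item For every $V<\tau v(\rho)$ there are a bounded mean-zero function $s$ and finite constants $L$ and $B$ with the following property. For all blinded protocols of cost at most $\rho+o(1)$ and all estimators,
\[
\liminf_{n\to\infty}\ \sup_{|t|\le L}\ \E_t\min\{n(\widehat\Delta-\Delta)^2,\,B\}\ge V,
\]
where $\E_t$ denotes expectation under \eqref{eq:local}.
\end{enumerate}
\end{theorem}

Part (i) is the information inequality. Part (ii) does not follow from it, because the experiment need not be locally asymptotically normal. For example, a record that reveals symmetric outcomes up to one common sign has zero Fisher information about a shift at $t=0$, yet it is informative about $|t|$. We remove such dependence by fully measuring at most $\sqrt n$ further participants chosen at random, a device known as pinning \citep{Montanari2008,Raghavendra2012}. The likelihood is then close to a product, uniformly over protocols (Lemma~\ref{lem:product}).

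\subsection{A procedure that attains the bound}

Let $\cS_j$ be bounded by $B_j$, and let $\ell_n\to\infty$ with $\ell_n\le\log n$. Let $\cS_0$ be \eqref{eq:aipw} with $f=0$ and $\pi=\min(\rho,1)$. Algorithm~\ref{alg} selects a scheme from pooled data.

\begin{algorithm}[t]
\caption{Blinded measurement with a general menu of assays}
\label{alg}
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt]
\item Fully measure an initial random sample of $\lceil\sqrt n\rceil$ participants.
\item The candidates are $\cS_0$ and the $\cS_j$ with $j\le\ell_n$ and $B_j\le\ell_n$. For each candidate, cut the initial sample into groups of its size $m$, ignoring any remainder. Average $\E(C\mid W)/m$ and $m^{-1}\sum_i\E\{(U_i-Y_i)^2\mid W\}$ over these groups to obtain $\widehat c_j$ and $\widehat d_j$.
\item Among $\cS_0$ and the candidates with $\widehat c_j\le\rho$, select the one with the smallest $\widehat d_j$.
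\item Run it on groups of the remaining participants, and fully measure those left over. Treat these and the initial participants as groups of one with $U_i=Y_i$.
\item After unblinding, compute \eqref{eq:estimator} and a Wald interval.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Validity and attainment]
\label{thm:attain}
Let the arm laws $P_{0,n}$ and $P_{1,n}$ be any sequences under which $Y$ has bounded fourth moments and variances bounded away from zero. Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Given complete data with both arms nonempty, $\widehat\Delta$ is unbiased for $\Delta_n$. The expected cost per participant is at most $\rho+o(1)$, and $(\widehat\Delta-\Delta)/\se\overset d\to N(0,1)$.
\item If both arm laws are within total variation distance $O(n^{-\kappa})$ of a law $P$, for some $\kappa>0$, then $n\,\se^{\,2}\overset p\to\tau v(\rho)$ and
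\[
\sqrt n(\widehat\Delta-\Delta)\overset d\longrightarrow N\{0,\tau v(\rho)\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) covers the alternatives \eqref{eq:local} for bounded $t$ when $\E Y^4<\infty$. Together, Theorems~\ref{thm:lower} and \ref{thm:attain} show that $\tau v(\rho)$ is the efficiency bound. We call $\Var(Y)/v(\rho)$ the \emph{efficiency} at budget $\rho$, since complete data give variance $\tau\Var(Y)$. At a fixed alternative, errors within a group need not cancel, and we guarantee only that $\se^{\,2}=O_p(\ell_n^3/n)$. Any fixed bounded scheme gives the usual order $1/n$.

\begin{remark}[Baseline variables]
If a part $X^0$ of $X$ is known to be unaffected by treatment, only directions with $\E(s\mid X^0)=0$ are admissible. For any function $s_0$ of $X^0$ and such an $s$, we have $J(s_0+s,\rho)=\E s_0^2+J(s,\rho)$. The lower bound therefore becomes $\tau[v(\rho)-\Var\{\E(Y\mid X^0)\}]$. This is the bound for the adjusted outcome $Y-\E(Y\mid X^0)$, and the subtracted term does not involve the design.
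\end{remark}

\begin{remark}[Fixed arm totals]
A completely randomized list can be coupled with a simple one so that they differ in $O_p(\sqrt n)$ places. Under \eqref{eq:local}, the two conditional laws of $(W_1,\ldots,W_n)$ then have squared Hellinger distance $O_p(n^{-1/2})$. Hence Theorem~\ref{thm:lower}(ii) also holds under complete randomization. Conditional unbiasedness holds for every list.
\end{remark}

\section{Cost of withholding treatment assignment}
\label{sec:cost}

\subsection{Effective sampling probabilities}

Let $f(x)=\E(Y\mid X=x)$ and $r(x)=\Var(Y\mid X=x)$ under $P$. For a blinded protocol, put $\widetilde Y_i=\E(Y_i\mid T)$ and
\[
\pi_T(x)=\frac1{m\,r(x)}\sum_{i=1}^m\E\big[\{\widetilde Y_i-f(x)\}^2\mid X_i=x\big]\in[0,1],
\]
with $\pi_T(x)=0$ if $r(x)=0$. This is the share of the residual variance that the protocol explains, and it acts as a sampling probability. For a function $c\ge0$, define
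\begin{equation}
v_c(\rho)=\Var\{f(X)\}+\inf\Big\{\E\frac{r(X)}{\pi(X)}:\ 0\le\pi\le1,\ \E\{c(X)\pi(X)\}\le\rho\Big\},
\label{eq:neyman}
\end{equation}
where $0/0=0$. This is Neyman allocation with unit cost $c$, solved by $\pi=\min\{1,\lambda\sqrt{r/c}\}$ for a constant $\lambda\le\infty$. We write $v_1$ when $c\equiv1$.

\begin{proposition}[Reduction to Neyman allocation]
\label{prop:effective}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every unbiased scheme has $\var(\cS)\ge\Var\{f(X)\}+\E\{r(X)/\pi_T(X)\}$. Consequently, if the cost of every protocol is at least $\E\{c(X)\pi_T(X)\}$, then $v(\rho)\ge v_c(\rho)$.
\item For every menu $v(\rho)\le v_1(\rho)$, with equality if full measurement is the only assay.
\end{enumerate}
\end{proposition}

Under equal allocation, $\tau v_1(\rho)$ is the null variance of the pooled oracle of \citet{Wang2026} without their probability limits. That oracle is thus optimal among all blinded designs and estimators when participants are measured one at a time.

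\subsection{Pooled quantitative assays}

Suppose that $Z=Y$ and that one assay, at unit cost, returns $\sum_ia_iY_i$ without error for any rational weights $a_i$. An unblinded laboratory obtains $\Delta_n$ exactly from two assays, one for each arm. Let $\kl(\rho,\beta)$ denote the Kullback--Leibler divergence of the Bernoulli$(\rho)$ law from the Bernoulli$(\beta)$ law, in natural units.

\begin{theorem}[Blinded pooling of a quantitative outcome]
\label{thm:quant}
For this menu the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $Y$ is normal given $X$, with any mean and variance functions, then $v(\rho)=v_1(\rho)$.
\item Suppose that there are no auxiliary variables and $\rho<1$. If $Y$ is not normal, then $v(\rho)<v_1(\rho)$, and pools of two suffice for a strict improvement.
\item Suppose that there are no auxiliary variables and $\rho<1$. Let $D$ be the Kullback--Leibler divergence of the law of $Y$ from the normal law with the same mean and variance. The efficiency $\beta$ satisfies $\beta\ge\rho$ and $\kl(\rho,\beta)\le2D$.
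\end{enumerate}
\end{theorem}

For a normal outcome, blinding removes the entire benefit of pooling. The number of assays needed for any fixed efficiency grows linearly in $n$ instead of staying at two. Part (iii) shows that this is stable under small departures from normality. For the $t_6$ distribution $D\approx0.030$, so $0.4n$ blinded assays give efficiency below $0.58$. The gain in part (ii) arises because the value of a pool predicts how much its members differ, which makes selective retesting worthwhile. The last step of its proof is a classical characterization of the normal law \citep{Laha1960}.

\subsection{Pooled binary tests}

Now suppose that $Z=Y\in\{0,1\}$ and that one test, at unit cost, reports without error whether a chosen set contains a positive participant. Let $H$ be the binary entropy in bits and $\psi(t)=H(t)/t$. For $0<f<1$ define
\[
\underline c(f)=f(1-f)\inf_{f<t\le1}\frac{\psi(f)-\psi(t)}{t-f},
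\qquad
\overline c(f)=\min_{j=0,1,\ldots}f\Big\{j+\frac1{1-(1-f)^{2^j}}\Big\},
\]
and put $\underline c(0)=\underline c(1)=\overline c(0)=0$ and $\overline c(1)=1$. In \eqref{eq:neyman} these costs are evaluated at $f(X)$.

\begin{theorem}[Blinded group testing]
\label{thm:binary}
For this menu and every $\rho>0$,
\[
v_{\underline c}(\rho)\le v(\rho)\le v_{\overline c}(\rho).
\]
For $0<f<1$, the costs satisfy $\underline c(f)\ge f\log_2(1/f)$ and $\overline c(f)\le f\log_2(1/f)+3f$.
\end{theorem}

The upper bound comes from a simple design. Participants are sampled with probabilities proportional to $(r/\overline c)^{1/2}$, truncated at one. Every sampled outcome is then identified by binary splitting \citep{Hwang1972}, and the analysis uses \eqref{eq:aipw}. The function $\overline c$ is the known cost per person of this identification \citep{Aldridge2019}. The lower bound shows that protocols which stop short of identification cannot do much better when outcomes are rare.

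\begin{corollary}[Rare outcomes]
\label{cor:rare}
Let $f(x)=\theta f_0(x)$, where $f_0$ is fixed, bounded away from zero and infinity, and has mean one. If $\rho=\beta\theta\log_2(1/\theta)$ for a fixed $\beta>0$, then the efficiency tends to $\min(\beta,1)$ as $\theta\to0$. A constant sampling probability attains this limit.
\end{corollary}

The rule $\pi\propto\sqrt r$, which is best for individual measurement, is therefore no longer appropriate. Participants at high risk have more variable outcomes, but they are also more expensive to classify, and the two effects cancel to first order.

For comparison, let an unblinded laboratory place a fraction $u$ of each arm in disjoint pools of size $g$. It spends $u/g$ tests per participant. By the delta method, the usual prevalence estimator \citep{Thompson1962} has efficiency
\begin{equation}
u\,\frac{g\theta(1-\theta)^{g-1}}{1-(1-\theta)^g}\longrightarrow\frac{ux}{e^x-1}
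\qquad\text{as }\theta\to0,\ g\theta\to x.
\label{eq:unblinded}
\end{equation}
Any fixed efficiency $\beta<1$ thus costs $O(\theta)$ tests per participant. For $\beta\le0.4$, the choice $x=1.59$ costs less than $1.55\beta\theta$ when $\theta$ is small. By Corollary~\ref{cor:rare}, blinding then multiplies the number of tests by at least $0.64\log_2(1/\theta)$ for all sufficiently small $\theta$.

\section{Numerical illustration}
\label{sec:numerical}

Table~\ref{tab} evaluates these formulas for a binary outcome without auxiliary variables. It involves no simulation. The target efficiency is $0.4$, which individual sampling reaches by measuring 40\% of participants. By Theorem~\ref{thm:binary}, the smallest blinded budget lies between $0.4\,\underline c(\theta)$ and $0.4\,\overline c(\theta)$.

\begin{table}[ht]
\centering
\caption{Large-sample number of error-free tests per 1000 participants needed for efficiency $0.4$ at the null. The last column uses \eqref{eq:unblinded} with the best pool size.}
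\label{tab}
\small
\begin{tabular}{lrrrr}
\toprule
 & & \multicolumn{2}{c}{Blinded pooling} & \\
\cmidrule(lr){3-4}
Prevalence & Individual sampling & Lower bound & Attained & Pools within arms\\
\midrule
0.001 & 400 & 4.56 & 4.60 & 0.618\\
0.01 & 400 & 32.3 & 32.4 & 6.18\\
0.05 & 400 & 114 & 116 & 30.9\\
0.10 & 400 & 186 & 190 & 61.7\\
0.20 & 400 & 282 & 296 & 123\\
\bottomrule
\end{tabular}
\end{table}

The two blinded columns differ by less than 5\% in every row. At a prevalence of 5\%, the blinded design uses pools of 16 and saves 71\% of the tests, in a setting where unequal sampling saves none. Every blinded protocol still needs more than 3.6 times as many tests as pooling within arms. At a prevalence of 1\% the factor exceeds 5.

\section{Discussion}
\label{sec:discussion}

Near the null, the precision of a blinded trial is determined by how well its laboratory can reconstruct individual participants. This reduces the design of blinded measurement to a prediction problem, and validation turns good predictions into exactly unbiased estimates. It also locates the finding of \citet{Wang2026} that blinding is nearly free. That finding holds for measurement of one participant at a time, and it can fail by an unbounded factor when specimens may be combined. Where pooling is feasible, there is a case for having an independent unblinded party form the pools.

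The results have several limits. We do not determine the bound at a fixed alternative, where pooled data carry information about individual assignments. We do not treat protocols that exploit known small randomization blocks. The supremum in \eqref{eq:J} ranges over groups of all sizes, so $v(\rho)$ need not have a closed form. Algorithm~\ref{alg} establishes attainability, but its search is not computationally practical and we give no rate of convergence.

The explicit results assume error-free pools of any size and specimens that can be tested repeatedly. Their lower bounds remain valid if pool sizes are limited, but the designs that attain them may not be available. Binary splitting also takes many rounds of testing. For binary outcomes at a fixed prevalence, a gap remains between $\underline c$ and $\overline c$. Evaluating \eqref{eq:v} for tests with dilution error, or for central review of selected scans, would give the corresponding optimal blinded designs.

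\appendix
\section{Proofs}
\label{app:proofs}

Norms and inner products of functions are those of $L_2(P)$.

\begin{lemma}[Elementary properties]
\label{lem:basic}
If $0<\rho'\le\rho$, then $J(s,\rho')\le J(s,\rho)\le(\rho/\rho')J(s,\rho')$ and $v(\rho)\le v(\rho')\le(\rho/\rho')v(\rho)$. The supremum in \eqref{eq:v} is finite and may be restricted to bounded functions with mean zero. Also
\begin{equation}
v(\rho)=\sup_s\{2\Cov(Y,s)-J(s,\rho)\}.
\label{eq:conjugate}
\end{equation}
\end{lemma}

\begin{proof}
Running a protocol with probability $\rho'/\rho$, and otherwise doing nothing, gives the inequalities. Simple random sampling and Jensen's inequality give $\min(\rho,1)\|s\|^2\le J(s,\rho)\le\|s\|^2$, so $v(\rho)<\infty$. As a supremum of seminorms, $J(\cdot,\rho)^{1/2}$ is a seminorm, and it is therefore continuous on $L_2(P)$. Moreover $J(s,\rho)=J(s-\E s,\rho)+(\E s)^2$. These facts allow the restriction. Optimizing over the scale of $s$ gives \eqref{eq:conjugate}.
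\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:validate}]
Fix $W=(W_1,\ldots,W_M)$. Let $\overline K_i$ be the expected statistic for $i$ when its position is uniform and its $m-1$ companions are drawn without replacement from all other participants. The order is random, so $\E(G_{(i)}\mid W,i\notin\cV)=\overline K_i$. A random sample from the random set $\cV\setminus\{i\}$ is a random sample from all the others, so $\E(\widehat K_i\mid W,i\in\cV)=\overline K_i$ as well. Since $\Prb(i\in\cV)=\epsilon$,
\[
\E(U_i\mid W)=\mu'+\overline K_i+(Y_i-\mu'-\overline K_i)=Y_i.
\]
The formula for the cost is immediate. Next,
\[
\Var(U_i)\le\E(U_i-\mu')^2=\frac b{1-\epsilon}+\frac1\epsilon\E\{(Y_i-\mu'-\widehat K_i)^2\mid i\in\cV\}.
\]
Given $\cV$ and $W_i$, the variable $\widehat K_i$ is a U-statistic of order $m-1$ in $\epsilon M-1$ independent observations, with mean $K(W_i)$. The variance of a U-statistic is at most its order divided by the sample size, times the variance of its kernel \citep{Hoeffding1948}. Here this is at most $mG_{\max}^2/(\epsilon M)$, which proves \eqref{eq:valvar}.
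\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
For an unbiased scheme of finite variance and $s\in L_2(P)$, \eqref{eq:unbiased} gives
\[
2\Cov(Y,s)=2\E\{(U_i-\mu)s_i\}=2\E\{(U_i-\mu)\E(s_i\mid T)\}\le\Var(U_i)+\E\{\E(s_i\mid T)^2\}.
\]
Averaging over $i$ and using \eqref{eq:conjugate} shows that $\var(\cS)\ge v(\rho)$ whenever $\cost(\cS)\le\rho$. It remains to construct the list. Fix a rational $\epsilon\in(0,\min\{1,\rho/2\})$, and put $\rho'=\rho-2\epsilon$ and $\phi=Y-\mu$.

\emph{Step 1: a nearly calibrated working rule.} Let $\mathcal C\subset L_2(P)\times[0,\infty)$ be the set of pairs $(K,b)$ in \eqref{eq:bK} from working rules of cost at most $\rho'$. This set is convex. Indeed, rules of sizes $m$ and $m'$ extend by independent repetition to the common size $mm'$, and $\xi$ can choose between them. For any rule,
\[
2\langle K,s\rangle-b=\frac1m\sum_j\E\{2G_j\E(s_j\mid T)-G_j^2\}.
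\]
Bounded functions of $T$ approximate $\E(s_j\mid T)$ in mean square, so
\begin{equation}
\sup_{(K,b)\in\mathcal C}\{2\langle K,s\rangle-b\}=J(s,\rho').
\label{eq:support}
\end{equation}
The function $F(K,b)=b+\|\phi-K\|^2/\epsilon$ is convex and continuous, and its sublevel sets in the closure of $\mathcal C$ are bounded. By weak compactness it has a minimizer $(K^*,b^*)$ there. Put $s=(\phi-K^*)/\epsilon$. The derivative of $F$ toward any $(K,b)\in\mathcal C$ is nonnegative, that is, $b-b^*-2\langle K-K^*,s\rangle\ge0$. By \eqref{eq:support}, $b^*\le2\langle K^*,s\rangle-J(s,\rho')$. Substituting $K^*=\phi-\epsilon s$ gives
\[
\inf_{\mathcal C}F=b^*+\epsilon\|s\|^2\le2\langle\phi,s\rangle-J(s,\rho')-\epsilon\|s\|^2\le v(\rho').
\]

\emph{Step 2: a countable class.} For each $m$, fix a countable algebra that generates the Borel sets of the space of partial records. Call a working rule \emph{simple} if it stops after a fixed maximal number of steps, and if its decision function and its statistics take finitely many values on sets of this algebra, the values of the statistics being rational. There are countably many simple rules.

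Given any working rule, stop it after $k$ steps, or just before it would use an assay outside the first $k$ entries of the menu. This does not raise the cost, and the record is unchanged with probability tending to one as $k\to\infty$. The decision function now takes finitely many values. For any $\delta>0$, it therefore agrees with a function measurable with respect to a finite subalgebra, except with probability $\delta/k$ at each step. Run on the same data and random numbers, the two protocols produce the same record except with probability $\delta$. Their total costs are bounded by a constant depending only on $k$. Finally, approximate the bounded statistics by uniformly bounded rational simple functions.

We obtain simple rules whose statistics $G_j'$ converge to $G_j$ in mean square and whose costs exceed the original cost by arbitrarily little. Both $b$ and $K$ converge, since $\|K'-K\|^2\le m^{-1}\sum_j\E(G_j'-G_j)^2$. By Step 1, there are thus a simple rule of cost less than $\rho-\epsilon$ and a rational $\mu'$ with
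\[
b+\|Y-\mu'-K\|^2/\epsilon\le v(\rho')+\epsilon.
\]

\emph{Step 3: validation.} Let the list contain all schemes \eqref{eq:validated} built from simple rules, rational $\epsilon$ and $\mu'$, and admissible $M$. It is countable, its members are bounded, and it does not depend on $P$ or $\rho$. Apply Proposition~\ref{prop:validate} to the rule of Step 2 and let $M\to\infty$. This gives
\[
\inf\{\var(\cS_j):\cost(\cS_j)<\rho\}\le\frac{v(\rho-2\epsilon)+\epsilon}{1-\epsilon}.
\]
By Lemma~\ref{lem:basic}, the right-hand side tends to $v(\rho)$ as $\epsilon\to0$.
\end{proof}

\begin{lemma}[Product approximation]
\label{lem:product}
Let $|s|\le1$, $\E s=0$, and $L<\infty$. Every blinded protocol for $n$ participants can be extended by at most $\sqrt n$ full measurements so that the following holds. Let $T$ be the extended record and $\widetilde s_i=\E(s_i\mid T)$. Let $\Lambda_t$ be the likelihood ratio of $(A_1,\ldots,A_n,T)$ under \eqref{eq:local} with respect to the null, and put
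\[
\widetilde\Lambda_t=\prod_{i=1}^n\big(1+th_i\widetilde s_i/\sqrt n\big).
\]
Then $\sup_{|t|\le L}\E(\Lambda_t-\widetilde\Lambda_t)^2=O(n^{-1/4})$, with a constant depending only on $L$ and $p_1$.
\end{lemma}

\begin{proof}
Let $I_1,I_2,\ldots$ be independent uniform indices. Let $T_k$ be the original record together with $I_l$ and $W_{I_l}$ for $l\le k$. Write $\widetilde s_i^{\,k}=\E(s_i\mid T_k)$, and let $\Gamma^k$ be the covariance matrix of $(s_1,\ldots,s_n)$ given $T_k$. Given $T_k$ and $I_{k+1}=j$, the covariance of $\widetilde s_i^{\,k+1}$ with $s_j$ is $\Gamma^k_{ij}$. Since $|s_j|\le1$, the conditional variance of $\widetilde s_i^{\,k+1}$ is at least $(\Gamma_{ij}^k)^2$. Averaging over $i$ and $j$,
\[
\frac1n\sum_i\E(\widetilde s_i^{\,k+1})^2-\frac1n\sum_i\E(\widetilde s_i^{\,k})^2\ge\frac1{n^2}\E\|\Gamma^k\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The left-hand sides sum to at most one. Hence some nonrandom $k<\sqrt n$ has $n^{-2}\E\|\Gamma^k\|_F^2\le n^{-1/2}$. Take $T=T_k$ and $\Gamma=\Gamma^k$.

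The likelihood ratio of the complete data and the record is $\prod_i(1+th_is_i/\sqrt n)$. Under the null the assignments are independent of $(W,T)$. So $\Lambda_t$ is the average of this product over the conditional law of the vector $\mathbf s=(s_i)$ given $T$. For $u,u'\in[-1,1]^n$, write $[u,u']=n^{-1}\sum_iu_iu_i'$ and $\Phi(x)=\exp(t^2\tau x)$. Averaging over the assignments gives
\[
\E\prod_i\Big(1+\frac{th_iu_i}{\sqrt n}\Big)\Big(1+\frac{th_iu_i'}{\sqrt n}\Big)
=\prod_i\Big(1+\frac{t^2\tau u_iu_i'}n\Big)=\Phi([u,u'])+O(n^{-1}),
\]
uniformly in $u$, $u'$, and $|t|\le L$. Let $\mathbf s'$ be a conditionally independent copy of $\mathbf s$ given $T$, and let $\widetilde{\mathbf s}=(\widetilde s_i)$. Then
\[
\E(\Lambda_t-\widetilde\Lambda_t)^2
=\E\big\{\Phi([\mathbf s,\mathbf s'])-2\Phi([\mathbf s,\widetilde{\mathbf s}])+\Phi([\widetilde{\mathbf s},\widetilde{\mathbf s}])\big\}+O(n^{-1}).
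\]
Given $T$, both $[\mathbf s,\mathbf s']$ and $[\mathbf s,\widetilde{\mathbf s}]$ have mean $[\widetilde{\mathbf s},\widetilde{\mathbf s}]$. Their conditional variances are
\[
n^{-2}\big(\|\Gamma\|_F^2+2\widetilde{\mathbf s}^{\top}\Gamma\widetilde{\mathbf s}\big)
\qquad\text{and}\qquad
n^{-2}\,\widetilde{\mathbf s}^{\top}\Gamma\widetilde{\mathbf s}.
\]
Since $\widetilde{\mathbf s}^{\top}\Gamma\widetilde{\mathbf s}\le n\|\Gamma\|_F$, both have expectation at most $3n^{-1/4}$. A second-order Taylor expansion of $\Phi$ on $[-1,1]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $|s|\le1$, $\E s=0$, and $\gamma=\Cov(Y,s)\ne0$.

(i) Assume that the variance is finite. The likelihood ratio is a polynomial in $t$, so we may differentiate $\E_t(\sqrt n\,\widehat\Delta)=t\tau\gamma$ at zero. This gives
\[
\tau\gamma=\E\Big\{\sqrt n\,\widehat\Delta\cdot n^{-1/2}\sum_ih_i\E(s_i\mid T)\Big\}.
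\]
The second factor has mean zero and variance at most $\tau J(s,\rho)$. The Cauchy--Schwarz inequality gives $n\Var(\widehat\Delta)\ge\tau\gamma^2/J(s,\rho)$. Take the supremum over $s$ and use Lemma~\ref{lem:basic}.

(ii) Choose $s$ with $\tau\gamma^2/J(s,\rho)>V$. Extend the protocols as in Lemma~\ref{lem:product}. Their costs remain at most $\rho+o(1)$. For large $n$, $\widetilde\Lambda_t$ is a positive probability density with respect to the null. Under it, $T$ has its null law and the $A_i$ are conditionally independent given $T$. Its Fisher information is
\[
\frac1n\sum_i\E\frac{h_i^2\widetilde s_i^{\,2}}{1+th_i\widetilde s_i/\sqrt n}\le\{1+o(1)\}\,\tau J(s,\rho),
\]
uniformly in $|t|\le L$, by Lemma~\ref{lem:basic}.

The van Trees inequality \citep{Gill1995} bounds the Bayes squared error for $t$ from below by the reciprocal of the sum of the average Fisher information and the information of the prior. The squared-cosine prior on $[-L,L]$ has information less than $10/L^2$. Let $\delta_n$ be the projection of $\sqrt n\,\widehat\Delta$ onto $[-L\tau|\gamma|,L\tau|\gamma|]$. In the product model, therefore,
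\[
\sup_{|t|\le L}\E\{\widetilde\Lambda_t(\delta_n-t\tau\gamma)^2\}\ge\frac{\tau^2\gamma^2}{\tau J(s,\rho)+10/L^2+o(1)}.
\]
The loss $(\delta_n-t\tau\gamma)^2$ is at most $\min\{n(\widehat\Delta-\Delta)^2,B\}$ with $B=(2L\tau\gamma)^2$. By Lemma~\ref{lem:product}, replacing $\widetilde\Lambda_t$ by $\Lambda_t$ changes its expectation by $O(n^{-1/8})$. The result follows by taking $L$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Write $\widetilde O(x)$ for $O(x)$ up to a fixed power of $\log n$. All bounds are uniform over the candidates. Let $Q_n=p_0P_{0,n}+p_1P_{1,n}$ be the pooled law. Let $c_j(Q)$ and $d_j(Q)$ be the cost of $\cS_j$ and the value of $m^{-1}\sum_i\E(U_i-Y_i)^2$ when the data have law $Q$. Let $\widehat\jmath$ be the selected index.

(i) Given the complete data and the initial sample, the selected scheme is fixed, and \eqref{eq:unbiased} gives unbiasedness. The estimates $\widehat c_j$ and $\widehat d_j$ are unbiased averages of at least a constant times $\sqrt n/\ell_n$ independent terms with second moments $\widetilde O(1)$. Hence
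\begin{equation}
\E\max_j\{|\widehat c_j-c_j(Q_n)|+|\widehat d_j-d_j(Q_n)|\}=\widetilde O(n^{-1/4}).
\label{eq:uniform}
\end{equation}
It follows that $\E\,c_{\widehat\jmath}(Q_n)\le\rho+o(1)$. The initial and leftover participants add $O(n^{-1/2})$ to the cost per participant.

Condition on the initial sample. For the groups on which the scheme is run, the variables $\zeta_g=\sum_{i\in g}h_i(U_i-\mu_{A_i})$ are independent and identically distributed. They have mean zero by \eqref{eq:unbiased}, and fourth moment $\widetilde O(1)$. Put $\sigma_n^2=\E\zeta_g^2/m$, which is $O(\ell_n^3)$. Conditioning on the complete data and applying Jensen's inequality gives $\sigma_n^2\ge\sum_a\Var(Y\mid A=a)/p_a$, which is bounded away from zero. By Lyapunov's theorem, $\sum_g\zeta_g/(\sqrt n\,\sigma_n)$ is asymptotically standard normal, uniformly over the candidates.

The initial and leftover participants contribute $O_p(n^{-3/4})$ to $\widehat\Delta-\Delta$. Replacing the observed arm proportions by $p_a$ contributes $\widetilde O_p(n^{-1})$. Thus $\sqrt n(\widehat\Delta-\Delta)=n^{-1/2}\sum_g\zeta_g+o_p(1)$. Chebyshev's inequality gives $n^{-1}\sum_g\zeta_g^2=\sigma_n^2+o_p(1)$. Since $\widehat\mu_a-\mu_a=\widetilde O_p(n^{-1/2})$, and the initial and leftover participants are again negligible, $n\,\se^{\,2}=\sigma_n^2+o_p(1)$. This proves (i).

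(ii) By Fatou's lemma, $Y$ has a finite fourth moment under $P$. The law of the data and record of one group is within total variation distance $\widetilde O(n^{-\kappa})$ of its law under the null $P$. If a statistic has second moment $\widetilde O(1)$ under both laws, its two means differ by $\widetilde O(n^{-\kappa/2})$, by the Cauchy--Schwarz inequality. So $c_j(Q_n)$, $d_j(Q_n)$, and $\sigma_n^2$ differ from their null values by $o(1)$, uniformly over the candidates. The null value of $\sigma_n^2$ is $\tau\var(\cS_j)=\tau\{\Var(Y)+d_j(P)\}$.

By \eqref{eq:uniform}, the selected scheme has null cost at most $\rho+o_p(1)$. Theorem~\ref{thm:dual} and Lemma~\ref{lem:basic} then give $\var(\cS_{\widehat\jmath})\ge v(\rho)-o_p(1)$. Conversely, any fixed $\cS_j$ with null cost less than $\rho$ is eligible in step 3 with probability tending to one. Hence $\var(\cS_{\widehat\jmath})\le\var(\cS_j)+o_p(1)$. By Theorem~\ref{thm:dual}, $\var(\cS_{\widehat\jmath})\overset p\to v(\rho)$, and (ii) follows from the proof of (i).
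\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:effective}]
(i) Assume that $\var(\cS)<\infty$. By \eqref{eq:unbiased}, $\E(U_i\mid X_i)=f(X_i)$ and
\[
r(x)=\E[\{U_i-f(x)\}\{Y_i-f(x)\}\mid X_i=x]=\E[\{U_i-f(x)\}\{\widetilde Y_i-f(x)\}\mid X_i=x].
\]
Average over $i$ and apply the Cauchy--Schwarz inequality to obtain
\[
r(x)^2\le r(x)\pi_T(x)\cdot\frac1m\sum_i\Var(U_i\mid X_i=x).
\]
The law of total variance gives the first claim, and Theorem~\ref{thm:dual} gives the second.

(ii) With the true $f$, the scheme \eqref{eq:aipw} has variance $\Var\{f(X)\}+\E(r/\pi)$ and cost $\E\pi$. Any feasible $\pi$ in \eqref{eq:neyman} can be replaced by
\begin{equation}
\pi_\delta=(1-\delta)\pi+\delta^2,\qquad0<\delta<\min(\rho,1).
\label{eq:floor}
\end{equation}
This is positive, is strictly feasible whenever $c\le1$, and multiplies $\E(r/\pi)$ by at most $1/(1-\delta)$. So $v\le v_1$.

Suppose now that only full measurement is available. Whether $i$ is ever measured is determined by $\xi$, the auxiliary variables, and the data of the other participants. Thus $\widetilde Y_i$ equals $Y_i$ if $i$ is measured and $f(X_i)$ otherwise. Where $r(x)>0$, $\pi_T(x)$ is the average probability of measurement at $x$. The cost is therefore at least $\E\pi_T(X)$, and (i) applies.
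\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
(i) Given the auxiliary variables, write $Y_i=f(X_i)+r(X_i)^{1/2}\varepsilon_i$ with $\varepsilon$ standard normal in $\mathbb R^m$. Each assay reveals one linear functional of $\varepsilon$, chosen from the past. By induction on the steps, $\varepsilon$ given $T$ is normal with covariance $I-\Pi$, where $\Pi$ projects onto the span of the revealed functionals. Hence
\[
\E[\{\widetilde Y_i-f(X_i)\}^2\mid X_i]=r(X_i)\E(\Pi_{ii}\mid X_i).
\]
The trace of $\Pi$ is at most $C$, so $\E\pi_T(X)\le\E(C)/m$. Apply Proposition~\ref{prop:effective}.

For the other parts, standardize $Y$ to have mean zero and variance one. Then $v_1(\rho)=1/\rho$.

(ii) Take $m=2$, and let $S=Y_1+Y_2$ and $S'=Y_1-Y_2$. Assay the pool with probability $\pi$, and let $R$ indicate this. If $R=1$, measure $Y_1$ with probability $q(S)>0$, and let $R'$ indicate this. The pseudo-outcomes
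\[
U_1,U_2=\frac R{2\pi}\Big\{S\pm\frac{R'S'}{q(S)}\Big\}
\]
are unbiased. The cost is $\pi\{1+\E q(S)\}/2$. Choosing $\pi$ to make it equal to $\rho$ gives
\[
\var(\cS)=\frac1{8\rho}\{1+\E q(S)\}\Big\{2+\E\frac{S'^2}{q(S)}\Big\}.
\]
Take $q=1-t\ind_{\mathcal G}$, where $\mathcal G$ is the set on which $\E(S'^2\mid S)<2$. For small $t\ge0$ we have $\pi\le1$, because $\rho<1$. At $t=0$ the variance is $1/\rho$, and its derivative is $\E\{(S'^2-2)\ind_{\mathcal G}(S)\}/(4\rho)$. Since $\E S'^2=2$, the derivative is negative unless $\E(S'^2\mid S)=2$ almost surely.

In that exceptional case, $\E(S'^2e^{iuS})=2\E e^{iuS}$ for all $u$. In terms of the characteristic function $\varphi$ of $Y$, this reads $\varphi'^2-\varphi\varphi''=\varphi^2$. So $\varphi(u)=e^{-u^2/2}$ on the largest interval around zero on which $\varphi\ne0$. By continuity that interval is the whole line, and $Y$ is normal.

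(iii) Proposition~\ref{prop:effective} and Theorem~\ref{thm:dual} give $\rho\le\beta\le\sup\pi_T$, where the supremum is over protocols of cost at most $\rho$. The function $\kl(\rho,\cdot)$ is continuous and increasing on $[\rho,1)$ and tends to infinity at one. It therefore suffices to show that $\kl(\rho,\pi_T)\le2D$ when $\pi_T>\rho$ and $D<\infty$.

Condition on $\xi$. Discard assays that are linear combinations of earlier ones, and orthonormalize the $\nu\le C$ remaining directions in order. Complete them to a basis as a function of the record, and let $O_1,\ldots,O_m$ be the coordinates of $(Y_1,\ldots,Y_m)$ in this basis. Each basis vector depends only on the preceding coordinates. The map from the outcomes to $O$ is thus a bijection that preserves the norm and the standard normal law, and so it preserves Lebesgue measure.

For $a\ge a'>0$, define a probability density $q$ sequentially, by taking $O_j$ to be $N(0,a)$ for $j\le\nu$ and $N\{\E(O_j\mid T),a'\}$ for $j>\nu$. The basis is a function of $T$, so
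\[
\E\sum_{j\le\nu}O_j^2\le m\pi_T,
\qquad
\E\sum_{j>\nu}\{O_j-\E(O_j\mid T)\}^2=m(1-\pi_T).
\]
Let $q_0$ be the standard normal density on $\mathbb R^m$. Nonnegativity of the divergence from $q$ gives $mD\ge\E\log(q/q_0)$. Using $\E\nu\le\rho m$ and $a\ge a'$,
\[
2D\ge1-\rho\log a-(1-\rho)\log a'-\frac{\pi_T}a-\frac{1-\pi_T}{a'}.
\]
If $\pi_T=1$, letting $a'\to0$ contradicts $D<\infty$. Otherwise take $a=\pi_T/\rho$ and $a'=(1-\pi_T)/(1-\rho)$. The right-hand side becomes $\kl(\rho,\pi_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Lower bound.} Condition on $\xi$ and all auxiliary variables, and write $f_i=f(X_i)$. The possible sequences of test results form a binary prefix code, so $\E C$ is at least the entropy of $T$. The outcomes are independent, so this entropy is at least the sum of the mutual informations between $T$ and each $Y_i$. Therefore
\begin{equation}
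\E C\ge\sum_i\{H(f_i)-\E H(\widetilde Y_i)\}.
\label{eq:entropy}
\end{equation}

A given record says that the participants in some set are negative and that certain other pools each contain a positive. If $i$ is in that set, $\widetilde Y_i=0$. Otherwise, given that the set is negative, the record is an increasing event in independent Bernoulli variables. Increasing events are nonnegatively correlated under a product law \citep{Harris1960}, so $\widetilde Y_i\ge f_i$. Thus $\widetilde Y_i\in\{0\}\cup[f_i,1]$, and $\E\widetilde Y_i=f_i$. For $0<f_i<1$ it follows that
\[
H(f_i)-\E H(\widetilde Y_i)=\E\big[\widetilde Y_i\{\psi(f_i)-\psi(\widetilde Y_i)\}\big]
\ge\frac{\underline c(f_i)}{f_i(1-f_i)}\E\{\widetilde Y_i(\widetilde Y_i-f_i)\},
\]
where the product in brackets is zero when $\widetilde Y_i=0$. The last expectation equals $\E(\widetilde Y_i-f_i)^2$. Insert this in \eqref{eq:entropy} and remove the conditioning. The cost is at least $\E[\underline c\{f(X)\}\pi_T(X)]$, and Proposition~\ref{prop:effective} applies.

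\emph{Estimates of the costs.} Differentiation gives $-\psi'(t)=-t^{-2}\log_2(1-t)\ge1/(t\ln2)$. By integration and concavity of the logarithm,
\[
\psi(f)-\psi(t)\ge\log_2(t/f)\ge\frac{t-f}{1-f}\log_2(1/f),
\]
so $\underline c(f)\ge f\log_2(1/f)$. For $\overline c$, take $j=\lfloor\log_2(1/f)\rfloor$. Then $2^jf>1/2$ and $1-(1-f)^{2^j}>1-e^{-1/2}>1/3$, which gives the stated bound. Taking $j=0$ shows that $\overline c\le1$. Near any $f>0$ only finitely many $j$ can attain the minimum, and $\overline c(f)\to0$ as $f\to0$. So $\overline c$ is continuous on $[0,1]$.

\emph{Upper bound.} Consider a list of $N$ independent outcomes with prevalence $f>0$. Test the first $2^j$ unclassified members, or all of them if fewer remain. If the pool is negative, classify them all. Otherwise use at most $j$ halvings to find its first positive member, and return the later members to the list. This classifies every list correctly. A run of length $l$ that ends in a positive takes at most $\lceil l/2^j\rceil+j$ tests. Run lengths are geometric, so the mean of this quantity is $j+1/\{1-(1-f)^{2^j}\}$. By Wald's identity, the best $j$ uses at most $N\overline c(f)+O(1)$ tests in expectation, with a constant depending only on $f$. When $f=0$, one initial test of the whole list has the same effect.

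Now take $\pi$ feasible for $v_{\overline c}(\rho)$, and modify it by \eqref{eq:floor} so that it is positive and strictly feasible. Sample $m$ participants independently with probabilities $\pi(X_i)$. Divide those sampled into finitely many strata according to short intervals for $f(X)$. Given the sampling indicators and stratum memberships, the outcomes in a stratum are independent, with a common prevalence in the closure of its interval. Classify each stratum as above. By uniform continuity of $\overline c$, the cost is less than $\rho$ when the intervals are short enough and $m$ is large enough. All sampled outcomes are now known, so \eqref{eq:aipw} is an unbiased scheme with variance $\Var\{f(X)\}+\E(r/\pi)$. Theorem~\ref{thm:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Uniformly in $x$, the two bounds on the costs in Theorem~\ref{thm:binary} equal $\{1+o(1)\}f_0(x)\theta\log_2(1/\theta)$, and $r(x)=\{1+o(1)\}\theta f_0(x)$. Also $\Var\{f(X)\}=O(\theta^2)$ and $\Var(Y)=\theta(1-\theta)$. For any $\beta'>0$, the Cauchy--Schwarz inequality gives
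\[
\inf\{\E(f_0/\pi):0\le\pi\le1,\ \E(f_0\pi)\le\beta'\}=\frac1{\min(\beta',1)},
\]
and a constant $\pi$ attains the infimum. Apply this with $\beta'=\beta+o(1)$ to both sides of Theorem~\ref{thm:binary}.
\end{proof}

\end{document}
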